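\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\bf Sharp error bounds for the Gaussian and Airy limits of products of rectangular complex Ginibre matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The largest log singular values of a product of rectangular complex Ginibre matrices are asymptotically Gaussian when the depth-to-width ratio $\Delta$ tends to infinity, and follow the Airy process when $\Delta\to0$. We determine how small the errors in these limits can be made by choosing the widths and the normalization. For large $\Delta$ and smallest width $N\ge2$, the Kolmogorov distance from the largest log singular value to every Gaussian law is at least $c\Delta^{-2}$. Square products of depth close to $2\zeta(3)N^2$ attain this order. As $\Delta\to0$, the marginal laws of the two largest singular values remain at distance of order $\Delta^{2/3}$ from their Airy limits after the best common increasing change of variable. We compute the leading coefficient for all widths. It varies only by a factor $8/7$, and it is smallest exactly for a product of seven square matrices.
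\end{abstract}

\section{Introduction and main results}

\subsection{Introduction}
Since the work of Bellman \cite{Bel54} and of Furstenberg and Kesten \cite{FK60}, long products of random matrices have been known to obey limit theorems of classical type. The largest eigenvalue of one large matrix follows instead a Tracy--Widom law \cite{TW94}. Products of Ginibre matrices show both kinds of behaviour.

Let $M\ge1$ and $N_j=N+v_j$, where $v_0=0$ and $v_1,\dots,v_M$ are nonnegative integers. We study
\begin{equation}
Y_M=X_M\cdots X_1,
\end{equation}
where the $X_j$ are independent $N_j\times N_{j-1}$ matrices with independent standard complex Gaussian entries. The eigenvalues $x_1>\dots>x_N$ of $\log(Y_M^*Y_M)$ form a determinantal process \cite{AIK13}. By Kuijlaars and Zhang \cite[Proposition 5.1]{KZ14}, its kernel can be taken to be
\begin{equation}\label{kernel}
K(x,y)=\int\frac{ds}{2\pi i}\oint\frac{dt}{2\pi i}\,\frac{G(s)}{G(t)}\,\frac{e^{xt-ys}}{s-t},
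\qquad G(s)=\frac1{\Gamma(s)}\prod_{j=0}^M\Gamma(s+N_j).
\end{equation}
Here $t$ runs counterclockwise around $0,-1,\dots,1-N$, and $s$ runs up a vertical line to the right of that contour; see \cite[(2.8)]{LWZ16} for the position of the line.

The top of the spectrum is governed by the depth-to-width ratio (DWR)
\begin{equation}
\Delta=\sum_{j=0}^M\frac1{N_j}.
\end{equation}
For square factors, Liu, Wang and Wang \cite{LWW23} and Akemann, Burda and Kieburg \cite{ABK19} found Gaussian, critical and Airy statistics according as $\Delta$ tends to infinity, to a positive constant or to zero. For arbitrary widths, the critical case is treated in \cite{LWW23}, and the Gaussian and Airy limits are Theorems 1.1 and 1.2 of Gu \cite{Gu25}. Liu and Zou \cite{LZ26} recently proved the GOE analogue of the Airy limit for real square factors.

Less is known about the errors in these limits. For real square factors, Hanin and Paouris \cite{HP21} bounded the Gaussian error for a fixed number of top singular values by $O(\Delta^{-1/2}\log\Delta\log N)$. Finite-depth corrections at fixed $N$ were studied in \cite{ABK14}. On the Airy side the case $M=1$ is well understood. El Karoui \cite{EK06} proved the rate $N^{-2/3}$, Choup \cite{Ch06} and Forrester and Trinh \cite{FT18} found the first correction, and Bornemann \cite{Bo24,Bo25} obtained expansions whose terms are linear in the derivatives of the limit law. Ma and Meng \cite{MM26} obtained exact rates for the extreme complex eigenvalues of Ginibre products. We know of no sharp rates for the singular values when both the depth and the widths are arbitrary.

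This paper asks how far the two theorems of \cite{Gu25} can be improved. At a given DWR the widths still provide many free parameters, and one might hope to tune them so that successive error terms cancel. The outcome depends on the regime.
\begin{itemize}
\item {\bf High DWR ($\Delta\to\infty$, $N\ge2$):} the third cumulant can be cancelled, but not together with the fourth. The least possible error for $x_1$ has order $\Delta^{-2}$.
\item {\bf Low DWR ($\Delta\to0$):} the first correction can never be cancelled. The error has order $\Delta^{2/3}$, and the part that survives nonlinear normalization is smallest for seven square factors.
\end{itemize}

\subsection{Main results}
We write $\psi=\Gamma'/\Gamma$, $\zeta(r,n)=\sum_{m\ge n}m^{-r}$ and $\zeta(r)=\zeta(r,1)$, and $\Phi$ is the standard normal distribution function. The positive constants $c,C$, and the estimates expressed by $O$, $o$ and $\asymp$, are always uniform in $M,N,v_1,\dots,v_M$. For a random variable $x$ and a distribution function $F$, let
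\begin{equation}
d(x,F)=\inf_{\alpha\in\RR,\ \beta>0}\ \sup_{\xi\in\RR}\big|\PP(x\le\alpha+\beta\xi)-F(\xi)\big|
\end{equation}
be the Kolmogorov distance after the best centering and scaling.

For $1\le k\le N$ put $n_j=N_j+1-k$ and
\[
\Delta_k=\sum_{j=0}^M\frac1{n_j},\qquad Z_r=\sum_{j=0}^M\zeta(r,n_j),
\]
so that $\Delta\le\Delta_k\le k\Delta$. The role of the cumulants of $x_k$ is played by
\begin{equation}\label{cumulants}
\kappa_1=\sum_{j=0}^M\psi(n_j)-\psi(k),\qquad
\kappa_r=(r-1)!\Big((-1)^r\big(Z_r-\zeta(r)\big)-\sum_{i=1}^{k-1}i^{-r}\Big),\quad r\ge2.
\end{equation}
In particular $\kappa_3=2(\zeta(3,k)-Z_3)$. For square factors the centering $\kappa_1$ appears in \cite[(III.17)]{ABK20}.

\begin{theorem}[\bf Distance to normality]\label{thmG}
Suppose that $1\le k\le N$ and that $\Delta_k$ exceeds a sufficiently large absolute constant. Let
\[
\sigma=\sqrt{\kappa_2},\qquad \delta=|\kappa_3|\,\Delta_k^{-3/2}+\Delta_k^{-2}.
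\]
Then the following statements hold with absolute constants.
\begin{enumerate}
\item[(i)] For all $\xi\in\RR$,
\begin{equation}\label{edgeworth}
\PP(x_k\le\kappa_1+\sigma\xi)=\Phi(\xi)-\frac{\kappa_3}{6\sigma^3}\Phi^{(3)}(\xi)+\frac{\kappa_4}{24\sigma^4}\Phi^{(4)}(\xi)+O\big(\delta\Delta_k^{-1/2}\big).
\end{equation}
\item[(ii)] If $N\ge2$, then $d(x_k,\Phi)\asymp\delta$. In particular $d(x_k,\Phi)\ge c\Delta_k^{-2}$.
\item[(iii)] If $N\ge2$, $k=1$ and all factors are square, then
\begin{equation}\label{square}
d(x_1,\Phi)\asymp\Big|2\zeta(3)-\frac{M+1}{N^2}\Big|\,\Delta^{-3/2}+\Delta^{-2}.
\end{equation}
\end{enumerate}
\end{theorem}

By (iii), the lower bound is attained when $M=2\zeta(3)N^2+O(N^{3/2})$ and $N\to\infty$. The distance is then of order $N^{-2}$, whereas at half or twice this depth it is of order $N^{-3/2}$. Thus adding factors can make $x_1$ less Gaussian. For square factors of fixed size $N\ge2$ the order is $\Delta^{-1/2}$. The hypothesis $N\ge2$ is needed: for $N=1$, $x_1$ is a sum of independent log-gamma variables, and many wide layers make it arbitrarily close to Gaussian at bounded DWR.

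To treat low DWR, let $z$ be the positive solution of $\sum_{j=0}^M z/(z+N_j)=1$, as in \cite{Gu25}, and set
\begin{equation}
p_j=\frac z{z+N_j},\qquad A_r=1-\sum_{j=0}^Mp_j^r,\qquad
\lambda=\frac1z\prod_{j=0}^M(z+N_j),\qquad h=\Big(\frac2{zA_2}\Big)^{1/3},\qquad \rho=hz.
\end{equation}
The scale printed in \cite{Gu25} has $2^{-1/3}$ where $\rho$ has $2^{1/3}$; the latter is the value that gives the standard Airy process. Define
\begin{equation}\label{ab}
a=h^2\Big(\frac{A_3^2}{9A_2^2}-\frac{A_4}{10A_2}\Big),\qquad
b=h^2\Big(\frac{A_4}{10A_2}-\frac{A_3^2}{18A_2^2}\Big).
\end{equation}
Let $W_k$ be the distribution function of the $k$th largest point of the Airy process, so that $W_1$ is the GUE Tracy--Widom law.

A nonlinear change of variable can give $x_1$ any prescribed law. To measure the error that no change of variable removes, we apply the same one to $x_1$ and $x_2$:
\begin{equation}
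\mathcal D=\inf_\chi\ \max_{k=1,2}\ \sup_{\xi\in\RR}\big|\PP(x_k\le\chi(\xi))-W_k(\xi)\big|.
\end{equation}
The infimum is over all increasing $\chi:\RR\to\RR$, which may depend on the depth and the widths.

\begin{theorem}[\bf Distance to GUE edge statistics]\label{thmA}
Suppose that $\Delta\to0$. For fixed $k\ge1$ and $\varepsilon>0$, uniformly in $\xi\in\RR$,
\begin{equation}\label{airyexp}
\PP\Big(x_k\le\log\lambda+\frac\xi\rho\Big)=W_k(\xi)+a\,\xi^2W_k'(\xi)-b\,W_k''(\xi)+O(\Delta^{1-\varepsilon}).
\end{equation}
Moreover, $d(x_1,W_1)\asymp\Delta^{2/3}$ and
\begin{equation}\label{exactD}
\mathcal D=(c_*+o(1))\,b,\qquad
c_*=\sup_{\RR}\frac{|W_1'W_2''-W_1''W_2'|}{W_1'+W_2'}\in(0,\infty).
\end{equation}
\end{theorem}

For $M=1$ and $v_1\to\infty$ one finds $a\to N^{-2/3}/20$ and $b\to3N^{-2/3}/40$, in agreement with the GUE correction in \cite[Theorem 2.1]{Bo24}. The next result optimizes $b$ over all products with a given DWR.

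\begin{theorem}[\bf Extremal widths]\label{thmE}
For all $M,N\ge1$ and $v_1,\dots,v_M\ge0$,
\begin{equation}
\frac7{160}\,(2\Delta)^{2/3}\le b\le\frac1{20}\,(2\Delta)^{2/3}.
\end{equation}
Equality holds on the left if and only if $M=7$ and all factors are square. It holds on the right if and only if $M=1$ and the factor is square.
\end{theorem}

Thus, as $\Delta\to0$, the DWR determines $\mathcal D$ up to a factor $8/7+o(1)$. At high DWR it does not even determine the order of the error.

\section{Proofs of Theorems \ref{thmG}, \ref{thmA} and \ref{thmE}}
Both expansions come from \eqref{kernel}. At high DWR a single residue in $t$ dominates. At low DWR we use steepest descent, as in \cite{LWZ16,LWW23,Gu25}, along polygonal contours that work for all widths. Note that
\begin{equation}\label{Gprod}
G(s)=s(s+1)\cdots(s+N-1)\prod_{j=1}^M\Gamma(s+N_j).
\end{equation}
Hence $G$ is analytic in $\Re s>-N$ and decays exponentially on vertical lines. The only singularities of $1/G$ are simple poles at $t_l=1-l$, $1\le l\le N$. We use the standard facts
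\begin{gather}
\log(n-1)+\frac1{2n}\le\psi(n)\le\log n-\frac1{2n}\qquad(n=1,2,\dots),\label{psiineq}\\
\Big|\frac{\Gamma(x+iy)}{\Gamma(x)}\Big|^2=\prod_{n\ge0}\Big(1+\frac{y^2}{(x+n)^2}\Big)^{-1}\qquad(x>0),\label{gammaprod}\\
\psi(s+\tfrac12)=\log s+O(R^{-2})\qquad\text{if }R=\operatorname{dist}(s,(-\infty,0])\ge1.\label{stirling}
\end{gather}
The last one is the midpoint rule applied to the series for $\psi$.

\subsection{Proof of Theorem \ref{thmG}}
\begin{proof}[Proof of Theorem \ref{thmG}]
Since $\Delta_k\le Z_2\le2\Delta_k$, we have $\sigma^2\asymp\Delta_k$. Put $\tau=\kappa_1+\sigma\xi$, and let $\nu$ be the number of $x_i$ above $\tau$.

\medskip\noindent\textbf{Step 1: Residue decomposition.}

Taking residues in $t$ writes $K$ as a sum of $N$ kernels of rank one. It follows that $\EE\nu=\tr S$ and $\operatorname{Var}\nu=\tr S-\tr S^2$, where $S$ is the $N\times N$ matrix
\begin{equation}\label{Smatrix}
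S_{lm}=\frac{e^{\tau t_l}}{G'(t_l)}\int_{\Re s=1}\frac{ds}{2\pi i}\,\frac{G(s)e^{-\tau s}}{(s-t_l)(s-t_m)}.
\end{equation}
Write $S=\Pi+D$, where $\Pi$ projects onto the first $k-1$ coordinates. The integer $X=\nu-k+1$ satisfies
\[
\EE X=\tr D,\qquad \EE X(X-1)=(\tr D)^2-\tr D^2-2\tr(\Pi D).
\]
Every integer $X$ obeys $|\mathbf 1_{X\ge1}-X|\le X(X-1)/2$. Since $\{x_k>\tau\}=\{X\ge1\}$, we obtain
\begin{equation}\label{moment}
\big|\PP(x_k>\tau)-\tr D\big|\le\frac12\sum_{l\ne m}(D_{ll}D_{mm}-D_{lm}D_{ml})-\sum_{l<k}D_{ll}.
\end{equation}

\medskip\noindent\textbf{Step 2: Asymptotics of $D_{kk}$.}

We have $D_{kk}=\int_{\Re w=1}\cM(w)e^{-\tau w}\frac{dw}{2\pi i\,w}$, where
\[
\cM(w)=\frac{G(t_k+w)}{wG'(t_k)}=\frac1{\Gamma(1+w)}\prod_{i=1}^{k-1}\Big(1-\frac wi\Big)\prod_{j=0}^M\frac{\Gamma(n_j+w)}{\Gamma(n_j)}.
\]
By \eqref{cumulants}, $\log\cM(w)=\sum_{r\ge1}\kappa_rw^r/r!$ for $|w|<1$. By \eqref{gammaprod},
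\[
|\cM(iy)|^2\le\Big(\frac{\sinh\pi y}{\pi y}\Big)^2\prod_{j=0}^M\prod_{n\ge n_j}\Big(1+\frac{y^2}{n^2}\Big)^{-1}.
\]
Keeping only the terms with $n\ge|y|$ shows that $\sum_{n\ge n_j}\log(1+y^2/n^2)\ge c\,n_j^{-1}\min(y^2,|y|)$. The first factor is at most $\exp(C\min(y^2,|y|))$. For large $\Delta_k$, therefore,
\begin{equation}\label{Mdecay}
|\cM(iy)|\le\exp\big(-c\Delta_k\min(y^2,|y|)\big).
\end{equation}

Let $E(\xi)$ be the sum of the three explicit terms on the right of \eqref{edgeworth}. If $\cM$ is replaced by
\[
\cM_0(w)=e^{\kappa_1w+\sigma^2w^2/2}\Big(1+\frac{\kappa_3w^3}6+\frac{\kappa_4w^4}{24}\Big),
\]
the integral for $D_{kk}$ becomes $1-E(\xi)$. The function $(\cM-\cM_0)/w$ is regular at $0$, so we may move the line to the imaginary axis and get
\[
|D_{kk}-1+E(\xi)|\le\int_\RR|\cM(iy)-\cM_0(iy)|\frac{dy}{|y|}.
\]
Put $B=1+|\kappa_3|$. For $r\ge3$ we have $Z_r\le Z_3\le\min(Z_2,\zeta(3)+|\kappa_3|/2)$. Hence
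\begin{equation}\label{Bbound}
|\kappa_r|\le CB\,r!\quad(r\ge3),\qquad B\le C\sigma^2.
\end{equation}
For a small absolute constant $\eta$ and $|y|\le\eta$, this gives $|\sum_{r\ge3}\kappa_r(iy)^r/r!|\le CB|y|^3\le\sigma^2y^2/4$, and so
\[
|\cM(iy)-\cM_0(iy)|\le C(B|y|^5+B^2y^6)e^{-\sigma^2y^2/4}.
\]
By \eqref{Mdecay}, the range $|y|>\eta$ contributes $O(e^{-c\sigma^2})$. We conclude that
\begin{equation}\label{Dkk}
|D_{kk}-1+E(\xi)|\le C(B\sigma^{-5}+B^2\sigma^{-6})\le C\delta/\sigma.
\end{equation}
In particular $D_{kk}$ is bounded.

\medskip\noindent\textbf{Step 3: The remaining entries.}

For $(l,m)\ne(k,k)$, move the line in \eqref{Smatrix} to $\Re s=t_k$. Because $G$ vanishes at each $t_l$, a pole is crossed only if $l=m<k$, and it contributes $1$. The remaining integral is thus $D_{lm}$. On the new line $|s-t_k|\le|s-t_l||s-t_m|$, so \eqref{Mdecay} gives
\[
|D_{lm}|\le\frac{\omega_l}{\omega_k}\int_\RR|\cM(iy)|\frac{dy}{2\pi}\le\frac{\omega_l}{\omega_k},
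\qquad \omega_l=\frac{e^{\tau t_l}}{|G'(t_l)|}.
\]
Since $|G'(t_l)|=(l-1)!\prod_{j=0}^M\Gamma(N_j+1-l)$, the ratio
\[
\frac{\omega_{l+1}}{\omega_l}=\frac{e^{-\tau}}l\prod_{j=0}^M(N_j-l)
\]
decreases in $l$. By \eqref{psiineq}, $\omega_{k\pm1}/\omega_k\le\exp(|\tau-\kappa_1|-\Delta_k/2)$ whenever the index $k\pm1$ exists. Summing geometric series, we find
\[
\sum_{l\ne k}\frac{\omega_l}{\omega_k}\le Ce^{-\Delta_k/4}\qquad\text{for }|\sigma\xi|\le\Delta_k/4.
\]
In this range \eqref{moment} yields $\PP(x_k>\tau)=D_{kk}+O(e^{-\Delta_k/4})$, and \eqref{edgeworth} follows from \eqref{Dkk}. At and beyond the two endpoints of the range, $E(\xi)$ is within $O(e^{-c\sigma^2})$ of $0$ and $1$ respectively. Monotonicity of the distribution function extends \eqref{edgeworth} to all $\xi$, which proves (i).

\medskip\noindent\textbf{Step 4: The lower bound.}

We first show that $\kappa_3$ and $\kappa_4$ cannot both be small. If $k=1$ and $N\ge2$, then all $n_j\ge2$, so $Z_4\le Z_3/2$ and
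\[
\frac{\kappa_3}4+\frac{\kappa_4}6\le\frac{\zeta(3)}2-\zeta(4)<-\frac25.
\]
If $k\ge2$, then $Z_4\le Z_3$ gives $\kappa_3/2+\kappa_4/6\le\zeta(3,2)-\zeta(4)-1<-1$. Together with \eqref{Bbound}, this shows that for $N\ge2$
\begin{equation}\label{deltaeq}
|\kappa_3|\sigma^{-3}+|\kappa_4|\sigma^{-4}\asymp\delta.
\end{equation}
The upper bound in (ii) now follows from (i). For the lower bound we use the following lemma.

\begin{lemma}\label{affine}
Let $F$ be a distribution function with a continuous positive density on $\RR$, and let $g$ be bounded and continuous. Suppose that $0<\delta_n\to0$ and that the random variables $y_n$ satisfy
\[
\PP(y_n\le\xi)=F(\xi)+\delta_ng(\xi)+o(\delta_n)
\]
uniformly in $\xi$. If $d(y_n,F)=o(\delta_n)$, then $g/F'$ is an affine function.
\end{lemma}

If the lower bound failed, there would be a sequence of products and indices with $\Delta_k\to\infty$ and $d(x_k,\Phi)=o(\delta)$. By (i) and \eqref{deltaeq}, the lemma would apply along a subsequence with $g=g_3\Phi^{(3)}+g_4\Phi^{(4)}$ and $(g_3,g_4)\ne(0,0)$. But then $g/\Phi'$ is a polynomial of degree two or three. This proves (ii).

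For (iii), put $\theta=(M+1)/N^2=\Delta/N$. Since $0\le\zeta(3,N)-\frac1{2N^2}\le N^{-3}$, we have
\[
0\le2\zeta(3)-\theta-\kappa_3\le2\theta/N=2\theta^2/\Delta.
\]
If $\theta\ge5$, both $|\kappa_3|$ and $|2\zeta(3)-\theta|$ have order $\theta$. If $\theta<5$, replacing one by the other changes $\delta$ by $O(\Delta^{-5/2})$. In both cases \eqref{square} follows from (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{affine}]
Choose affine maps $\chi_n$ with $\PP(y_n\le\chi_n(\xi))=F(\xi)+o(\delta_n)$. Then
\[
F(\chi_n(\xi))-F(\xi)=-\delta_ng(\chi_n(\xi))+o(\delta_n).
\]
For each $\xi$ this implies first $\chi_n(\xi)\to\xi$, and then $(\chi_n(\xi)-\xi)/\delta_n\to-g(\xi)/F'(\xi)$. A pointwise limit of affine functions is affine.
\end{proof}

\subsection{Proof of Theorem \ref{thmA}}
\begin{proof}[Proof of Theorem \ref{thmA}]
Constants may now depend on $k$ and $\varepsilon$. We shall use
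\begin{equation}\label{sizes}
z^{-1}\le\Delta\le h^3\le2\Delta,\qquad A_2\le A_r\le(r-1)A_2\quad(r\ge2),\qquad |a|\le Cb,\qquad b\asymp\Delta^{2/3}.
\end{equation}
The bounds on $z$ and $A_r$ follow from $\sum p_j=1$. The others follow from Theorem \ref{thmE} and from \eqref{QT} and \eqref{Trange} in its proof, which is independent of this subsection.

\medskip\noindent\textbf{Step 1: Contours and binomial moments.}

Let $\nu$ count the $x_i$ above $\log\lambda+\xi/\rho$, and put
\[
\cE(u)=\lambda^{-\rho u}\,\frac{G(z+\frac12+\rho u)}{G(z+\frac12)}.
\]
Insert \eqref{kernel} into the $n$-point correlation function, apply Andr\'eief's identity in each of the three groups of variables, and rescale. This gives
\begin{equation}\label{binom}
\EE\binom\nu n=\frac1{n!^2}\int_{\mathcal C^n\times\Sigma^n}\det\Big[\frac1{u_i-w_j}\Big]^2\prod_{i=1}^n\frac{\cE(u_i)e^{-\xi u_i}}{\cE(w_i)e^{-\xi w_i}}\,\frac{du_i\,dw_i}{(2\pi i)^2}.
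\end{equation}
By inclusion and exclusion,
\begin{equation}\label{inclexcl}
\PP(\nu<k)=\sum_{n\ge0}c_{k,n}\,\EE\binom\nu n,\qquad c_{k,n}=\sum_{m=0}^{k-1}(-1)^{n-m}\binom nm,\qquad|c_{k,n}|\le2^n.
\end{equation}

Set $U=\log(1/h)$, $L=U^{2/5}$, $N'=\min_{j\ge1}N_j$ and $\ell=(z+N')/\rho$. We take $\mathcal C$ and $\Sigma$ symmetric about the real axis. Their upper halves are the polygonal paths
\begin{align*}
\mathcal C:&\quad \tfrac1L\ \to\ \tfrac1L+iL\ \to\ (1+i)L\ \to\ \tfrac{1+i}{2h}\ \to\ \tfrac1{2h}+i\infty,\\
\Sigma:&\quad -\tfrac1L\ \to\ -\tfrac1L+iL\ \to\ (-1+i)L\ \to\ \tfrac{-1+i}h\ \to\ -\ell+\tfrac ih\ \to\ -\ell.
\end{align*}
The contour $\Sigma$ encloses all poles of $1/\cE$. We call the parts in $|u|\le U$ local, and the rest global. The global parts are controlled by the next lemma.

\begin{lemma}\label{global}
For small $\Delta$ and all $\xi\ge-L$,
\[
\int_{\mathcal C_{\rm global}}|\cE(u)e^{-\xi u}|\,|du|+\int_{\Sigma_{\rm global}}|\cE(w)e^{-\xi w}|^{-1}\,|dw|\le e^{-cU^3}.
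\]
\end{lemma}

Since $(u-w)^{-1}=\int_0^\infty e^{-xu}e^{xw}dx$, the Gram--Hadamard inequality gives
\begin{equation}\label{gram}
\Big|\det\Big[\frac1{u_i-w_j}\Big]\Big|^2\le\prod_{i=1}^n\frac1{4\,\Re u_i\,|\Re w_i|}.
\end{equation}
Let $\mathcal C_0$ be the local part of $\mathcal C$, continued to infinity along the rays $\arg u=\pm\pi/4$. Let $\Sigma_0=-\mathcal C_0$, also oriented upwards. For any $L\ge3$, $\xi\ge-L$ and $m\ge0$,
\begin{equation}\label{mass}
\int_{\mathcal C_0}(1+|u|)^m\,\big|e^{u^3/3-\xi u}\big|\,\frac{|du|}{\Re u}\le C_mL^{m+2}.
\end{equation}
Indeed, $\Re(u^3/3-\xi u)$ is at most $2$ on the first two segments, and at most $-(\Re u)^3/3$ on the rays. The same bound holds for the reciprocal exponential on $\Sigma_0$.

Put $P_r=\sum_i(u_i^r-w_i^r)$. For a polynomial $f$ in the $P_r$, define
\begin{equation}\label{bracket}
\langle f\rangle=\sum_{n\ge0}\frac{c_{k,n}}{n!^2}\int_{\mathcal C_0^n\times\Sigma_0^n}f\,e^{P_3/3-\xi P_1}\det\Big[\frac1{u_i-w_j}\Big]^2\prod_{i=1}^n\frac{du_i\,dw_i}{(2\pi i)^2}.
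\end{equation}
The integrals do not depend on $L$. For a suitable $m$, $|f|$ is at most $C_f^{n+1}$ times the largest of the numbers $(1+|u_i|)^m$ and $(1+|w_i|)^m$, so only one variable need carry a polynomial weight. Since $\sum_nx^n/n!^2\le e^{2\sqrt x}$, the bounds \eqref{gram} and \eqref{mass} show that \eqref{bracket} converges absolutely, with
\begin{equation}\label{bracketbound}
|\langle f\rangle|\le e^{C_fL^2}\qquad(\xi\ge-L,\ L\ge3).
\end{equation}
The derivation of \eqref{binom}, applied to the Airy kernel, gives $\langle1\rangle=W_k(\xi)$. Hence $\langle P_1^m\rangle=(-1)^mW_k^{(m)}(\xi)$. Taking $L=3$ also shows that these derivatives decay exponentially as $\xi\to+\infty$ for $m\ge1$.

\medskip\noindent\textbf{Step 2: Expansion of the local part.}

Write $s=z+\rho u=z(1+hu)$ and
\[
H(q)=\sum_{j=0}^M\log(1+p_jq)-\log(1+q).
\]
If $\Re s\ge0$ and $|s|\ge z/2$, then $|s+N_j|\ge c(z+N_j)$. As $\sum p_j^2\le1$, \eqref{stirling} gives
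\begin{equation}\label{logder}
\rho^{-1}(\log\cE)'(u)=\sum_{j=0}^M\psi(s+N_j+\tfrac12)-\psi(s+\tfrac12)-\log\lambda=H(hu)+O(z^{-2}).
\end{equation}
Now $H(q)=\sum_{r\ge2}(-1)^rA_rq^r/r$ for $|q|<1$, and $zA_2h^3=2$. Integrating and using \eqref{sizes}, we obtain for $|u|\le U$
\[
\log\cE(u)=\frac{u^3}3+\epsilon_4u^4+\epsilon_5u^5+O(h^3U^6),\qquad
\epsilon_4=-\frac{A_3h}{6A_2},\quad\epsilon_5=\frac{A_4h^2}{10A_2}.
\]
When all $2n$ variables are local, it follows that
\[
\prod_{i=1}^n\frac{\cE(u_i)}{\cE(w_i)}=e^{P_3/3}\Big(1+\epsilon_4P_4+\epsilon_5P_5+\tfrac12\epsilon_4^2P_4^2+O(C^nh^3U^{12})\Big).
\]
In \eqref{binom}, discard the global parts, insert this expansion, and extend the local contours to $\mathcal C_0$ and $\Sigma_0$. By Lemma \ref{global}, \eqref{gram} and \eqref{mass}, the total error is at most $(h^3U^{12}+e^{-cU^3})(CL^4)^n/n!^2$. We sum by \eqref{inclexcl} and note that $e^{CL^2}=h^{-o(1)}$. Thus, uniformly for $\xi\ge-L$,
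\begin{equation}\label{preexp}
\PP(\nu<k)=\big\langle1+\epsilon_4P_4+\epsilon_5P_5+\tfrac12\epsilon_4^2P_4^2\big\rangle+O(\Delta^{1-\varepsilon}).
\end{equation}

\medskip\noindent\textbf{Step 3: Evaluation of the correction.}

We integrate by parts. The resulting identities are Virasoro constraints, whose use for gap probabilities goes back to Adler, Shiota and van Moerbeke \cite{ASM95}. List the variables as $y_1,\dots,y_{2n}$, with sign $\iota_\alpha=1$ for each $u_i$ and $\iota_\alpha=-1$ for each $w_i$. By Cauchy's formula, the squared determinant equals $\prod_{\alpha<\beta}(y_\alpha-y_\beta)^{2\iota_\alpha\iota_\beta}$. For $r\ge-1$ we have
\[
\sum_\alpha(r+1)y_\alpha^r+2\sum_{\alpha<\beta}\iota_\alpha\iota_\beta\frac{y_\alpha^{r+1}-y_\beta^{r+1}}{y_\alpha-y_\beta}=\sum_{i=0}^rP_iP_{r-i},\qquad P_0=0.
\]
Apply $\sum_\alpha\partial_{y_\alpha}y_\alpha^{r+1}$ to each integrand in \eqref{bracket}. The contours are disjoint and there are no boundary terms, so
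\begin{equation}
\Big\langle\Big(P_{r+3}-\xi P_{r+1}+\sum_{i=0}^rP_iP_{r-i}\Big)f+\mathcal L_rf\Big\rangle=0,
\end{equation}
where $\mathcal L_r=\sum_\alpha y_\alpha^{r+1}\partial_{y_\alpha}$ satisfies $\mathcal L_rP_m=mP_{m+r}$. Taking $f=1$ and $r=-1,0,1,2$ gives
\[
\langle P_2\rangle=0,\qquad\langle P_3\rangle=-\xi W_k',\qquad\langle P_4\rangle=0,\qquad\langle P_5\rangle=-\xi^2W_k'-W_k''.
\]
Taking $(r,f)=(-1,P_2),(1,P_2),(1,P_4)$ then gives
\[
\langle P_2^2\rangle=2W_k',\qquad\langle P_2P_4\rangle=4\xi W_k',\qquad\langle P_4^2\rangle=8\xi^2W_k'+4W_k''.
\]
The bracket in \eqref{preexp} is therefore
\[
W_k+(4\epsilon_4^2-\epsilon_5)\xi^2W_k'-(\epsilon_5-2\epsilon_4^2)W_k''.
\]
By \eqref{ab}, this proves \eqref{airyexp} for $\xi\ge-L$.

\medskip\noindent\textbf{Step 4: The left tail.}

We claim that for large $y$,
\begin{equation}\label{lefttail}
W_k(-y)+|W_k'(-y)|+|W_k''(-y)|\le e^{-cy^3}.
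\end{equation}
By Ram\'irez, Rider and Vir\'ag \cite[Theorem 1.1]{RRV11}, the Airy points are distributed as the negatives of the eigenvalues of $-d^2/dx^2+x+\sqrt2\,\mathsf b'(x)$ on $(0,\infty)$. Here $\mathsf b$ is a Brownian motion, the boundary condition is Dirichlet, and the eigenvalues are characterized variationally. We follow their test function argument. Rescale a fixed smooth bump function to unit vectors supported in each of $k$ equal subintervals of $(0,y/2)$. On each vector the quadratic form is Gaussian, with mean at most $y/2+O(y^{-2})$ and variance $O(1/y)$. The $k$th eigenvalue is at most the largest of these $k$ variables, which gives $W_k(-y)\le e^{-cy^3}$.

On $[-y-1,-y]$ we have $|W_k'''|\le e^{Cy^2}$ by \eqref{bracketbound}. For supremum norms on that interval, Taylor's formula gives
\[
\|W_k^{(m)}\|\le C\big(\eta^{-m}\|W_k\|+\eta^{3-m}\|W_k'''\|\big),\qquad m=1,2,\quad0<\eta\le1.
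\]
The choice $\eta=e^{-cy^3/3}$ proves \eqref{lefttail} with a smaller $c$.

The quantity $e^{-cL^3}$ is smaller than any power of $h$. So for $\xi\le-L$ the explicit terms in \eqref{airyexp} are $O(\Delta^{1-\varepsilon})$. The same is true of the probability, by monotonicity and the case $\xi=-L$. This proves \eqref{airyexp} on $\RR$. We have also shown that $\xi^2W_k'$ and $W_k''$ vanish at $\pm\infty$.

\medskip\noindent\textbf{Step 5: Optimizing the normalization.}

The bound $d(x_1,W_1)\le C\Delta^{2/3}$ follows from \eqref{airyexp} and \eqref{sizes}. Suppose that $d(x_1,W_1)=o(b)$ along a sequence, and pass to a subsequence on which $a/b\to a_0$. The Painlev\'e representation \cite{TW94} shows that $W_1'>0$ on $\RR$. By Lemma \ref{affine}, $a_0\xi^2-W_1''/W_1'$ is affine. Thus $\log W_1'$ is a polynomial of degree at most three, and integrability forces $W_1$ to be Gaussian. This contradicts \eqref{lefttail}, so $d(x_1,W_1)\asymp\Delta^{2/3}$.

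For \eqref{exactD}, put
\[
R=\frac{W_1''+W_2''}{W_1'+W_2'},\qquad
\Omega=\frac{W_1'W_2''-W_1''W_2'}{W_1'+W_2'}=RW_1'-W_1''=-(RW_2'-W_2'').
\]
Then $c_*=\sup|\Omega|$, which is finite because $|\Omega|\le\max(|W_1''|,|W_2''|)$. If $\Omega$ vanished identically, $W_2'/W_1'$ would be constant, giving $W_1=W_2$. This is impossible because the two largest Airy points are almost surely distinct. Hence $c_*>0$.

Write $\chi=\log\lambda+\widetilde\chi/\rho$, and let $\mathrm{err}_k(\xi)=\PP(x_k\le\chi(\xi))-W_k(\xi)$. For a fixed smooth function $\vartheta:\RR\to[0,1]$ of compact support, the map
\[
\widetilde\chi(\xi)=\xi+\vartheta(\xi)\big(bR(\xi)-a\xi^2\big)
\]
is increasing when $\Delta$ is small. By \eqref{airyexp}, it gives
\[
\mathrm{err}_k=\pm b\,\vartheta\,\Omega+(1-\vartheta)(a\xi^2W_k'-bW_k'')+o(b)
\]
uniformly on $\RR$. Taking $\vartheta=1$ on longer and longer intervals yields $\limsup\mathcal D/b\le c_*$.

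Conversely, choose $\chi$ attaining $\mathcal D$ up to $o(b)$, and fix $\xi$. Since $\mathrm{err}_1(\xi)=O(b)$ and $W_1'>0$, we have $\widetilde\chi(\xi)=\xi+O(b)$. Hence, for $k=1,2$,
\[
\mathrm{err}_k(\xi)=\big(\widetilde\chi(\xi)-\xi+a\xi^2\big)W_k'(\xi)-bW_k''(\xi)+o(b).
\]
Eliminating the first term gives
\[
\frac{W_2'\,\mathrm{err}_1-W_1'\,\mathrm{err}_2}{W_1'+W_2'}=b\,\Omega(\xi)+o(b).
\]
The left side is at most $\max_k|\mathrm{err}_k(\xi)|$ in modulus. So $\liminf\mathcal D/b\ge|\Omega(\xi)|$ for every $\xi$, and \eqref{exactD} follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{global}]
By symmetry we may work in the upper half-plane. On both contours we write $u$ for the variable and $s=z+\rho u$. Recall that $A_2=\sum p_j(1-p_j)$, $zA_2=2h^{-3}$ and $\rho A_2=2h^{-2}$.

\emph{The rays.} Let $hu=(\pm1+i)\theta$, with $0\le\theta\le\frac12$ for the upper sign and $0\le\theta\le1$ for the lower sign. Put
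\[
J_\pm(\theta)=\pm\Re\big[(\pm1+i)\log(1+(\pm1+i)\theta)\big]=\int_0^\theta\frac{2r\,dr}{1\pm2r+2r^2}.
\]
The function $\theta J_\pm'-J_\pm$ is asymptotic to $\theta^2$ at $0$, and its derivative has the sign of $1-2\theta^2$. For the lower sign its value at $1$ is $2-\pi/2>0$. Hence $(J_\pm(\theta)/\theta)'\ge c$ on the stated ranges, and
\[
\mp\Re\big[(\pm1+i)H(hu)\big]=\theta\sum_jp_j\Big(\frac{J_\pm(\theta)}\theta-\frac{J_\pm(p_j\theta)}{p_j\theta}\Big)\ge cA_2\theta^2.
\]
Integrating \eqref{logder} from $0$ gives $\mp\log|\cE(u)|\ge c|u|^3-1$ on the two rays.

\emph{The vertical part of $\mathcal C$.} Here $\Re s=3z/2$ and $\theta:=\Im s/\Re s\ge1/3$. Since $\Re s/(\Re s+N_j)\ge p_j$,
\[
\Im H(hu)\ge\sum_j\arctan(p_j\theta)-\arctan\theta
=\int_0^\theta\sum_j\frac{p_j(1-p_j^2)r^2}{(1+p_j^2r^2)(1+r^2)}\,dr\ge cA_2.
\]
By \eqref{logder}, $\log|\cE|$ decreases at rate at least $ch^{-2}$ as $u$ moves up.

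\emph{The horizontal part of $\Sigma_{\rm global}$.} Here $s=x+iz$ with $-N'\le x\le0$. By \eqref{stirling}, $-\rho^{-1}\Re(\log\cE)'(u)$ equals
\[
\log\frac{z+N}{z|1+N/s|}+O(z^{-2})+\sum_{j=1}^M\Big(\log\frac{z+N_j}{|s+N_j|}+O(|s+N_j|^{-2})\Big).
\]
We have $z^2|1+N/s|^2\le z^2+N^2$, and $|s+N_j|^2\le z^2+N_j^2$ for $j\ge1$. So for every $j\ge0$ the $j$th logarithm is at least
\[
-\tfrac12\log\big(1-2p_j(1-p_j)\big)\ge p_j(1-p_j).
\]
If $|s+N_j|\ge(z+N_j)/4$, the $j$th error is $O(p_j^2z^{-2})$. Otherwise the whole $j$th summand is at least $\log4-O(z^{-2})\ge1$, since $|s+N_j|\ge z$. The total is thus at least $A_2-O(z^{-2})$. It follows that $\log|\cE|$ increases at rate at least $h^{-2}$ as $u$ moves left.

\emph{The closing segment of $\Sigma$.} Here $s=-N'+iy$. In the product \eqref{Gprod} for $G(s+\frac12)$, the polynomial has squared modulus
\[
\prod_{n=N'-N}^{N'-1}\big((n+\tfrac12)^2+y^2\big).
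\]
One of the gamma factors is $\Gamma(\frac12+iy)$, and its product \eqref{gammaprod} cancels the dependence of all these terms on $y$. The other gamma factors have arguments with positive real part. So $|G(s+\frac12)|$ decreases in $y\ge0$, and $1/|\cE|$ is bounded on the segment by its value at the upper corner.

Finally, for $\xi\ge-L$ the factor involving $\xi$ is at most $e^{L|\Re u|}$ on either contour. Since $L=o(U)$, it is absorbed by the bounds above. The two integrals are therefore $O(e^{-cU^3}+h^{-1}e^{-ch^{-3}})$, which proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thmE}}
\begin{proof}[Proof of Theorem \ref{thmE}]
The quantities $b$ and $\Delta$ are symmetric in the widths, so we may assume $p_0\ge p_1\ge\dots\ge p_M$.

\medskip\noindent\textbf{Step 1: Reduction to an inequality on the simplex.}

Since $z/N_j=p_j/(1-p_j)$, we have
\begin{equation}\label{QT}
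h^3=\frac{2\Delta}T,\quad b=\frac{h^2Q}{90},\qquad\text{where}\quad
T=A_2\sum_j\frac{p_j}{1-p_j},\quad Q=\frac{9A_4}{A_2}-\frac{5A_3^2}{A_2^2}.
\end{equation}
We must show that $\frac{63}{16}T^{2/3}\le Q\le\frac92T^{2/3}$. Introduce the probability weights $\mu_j=p_j(1-p_j)/A_2$, and set
\[
m=\sum_j\mu_jp_j,\qquad V_{ij}=\mu_i\mu_j(p_i-p_j)^2,\qquad V=\sum_{i<j}V_{ij},\qquad r_{ij}=\frac{A_2}{(1-p_i)(1-p_j)}.
\]
Thus $m$ and $V$ are the mean and variance of the $p_j$ under $\mu$. We have $A_3/A_2=1+m$ and $A_4/A_2=1+m+m^2+V$. Together with Lagrange's identity for $T$, this gives
\begin{equation}\label{QTid}
Q=\frac{63}{16}+4\Big(m-\frac18\Big)^2+9V,\qquad T=1+\sum_{i<j}V_{ij}r_{ij}^2.
\end{equation}
Direct expansion shows that
\begin{equation}\label{rij}
2-r_{ij}=\frac{(1-p_i-p_j)^2+\sum_{l\ne i,j}p_l^2}{(1-p_i)(1-p_j)}\ge0.
\end{equation}
A variance on $[0,1]$ is at most $\frac14$, so
\begin{equation}\label{Trange}
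1\le T\le1+4V\le2.
\end{equation}

\medskip\noindent\textbf{Step 2: The lower bound.}

Suppose first that $m\ge\frac27$. The function $\frac{63}{16}(T^{2/3}-1)-\frac94(T-1)$ has maximum $\frac{19}{192}$, attained at $T=(7/6)^3$. By \eqref{QTid} and \eqref{Trange},
\[
Q-\frac{63}{16}T^{2/3}\ge4\Big(\frac27-\frac18\Big)^2-\frac{19}{192}=\frac{81}{784}-\frac{19}{192}>0.
\]

Now let $m<\frac27$. Since $m\ge\mu_0p_0\ge p_0^2/(1+p_0)$, we have $p_0<\frac7{10}$. The bound $T^{2/3}\le1+\frac23(T-1)$ gives
\begin{equation}\label{pairs}
Q-\frac{63}{16}T^{2/3}\ge4\Big(m-\frac18\Big)^2+\sum_{i<j}V_{ij}\Big(9-\frac{21}8r_{ij}^2\Big).
\end{equation}
The coefficient of $V_{ij}$ is strictly positive whenever $2-r_{ij}\ge\frac3{20}$. By \eqref{rij}, this holds in the following two cases.
\begin{itemize}
\item If $q=p_i+p_j\le\frac34$, then $2-r_{ij}\ge(1-q)^2/(1-q/2)^2\ge\frac4{25}$. This covers all pairs with $1\le i<j$, for which $q\le\frac23$.
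\item If $i=0$ and $j\ge2$, then $p_1\ge p_j$ gives
\[
2-r_{0j}\ge\frac{(1-p_0-p_j)^2+p_j^2}{1-p_0}\ge\frac{1-p_0}2>\frac3{20}.
\]
\end{itemize}
So if $p_0+p_1\le\frac34$, the right side of \eqref{pairs} is nonnegative. It vanishes only if $V=0$ and $m=\frac18$, that is, only if all $p_j=\frac18$. This is the product of seven square matrices, for which indeed $T=1$ and $Q=\frac{63}{16}$.

It remains to treat $q=p_0+p_1>\frac34$. Only the pair $(0,1)$ can contribute negatively to \eqref{pairs}, and its contribution is at least $-\frac32V_{01}$. With $\theta=p_1/p_0$,
\[
V_{01}=(\mu_0p_0)^2\,\frac{1-p_1}{1-p_0}\,\theta(1-\theta)^2\le m^2\cdot\frac{10}3\cdot\frac4{27}<\frac{m^2}2.
\]
On the other hand,
\[
m\ge\frac{p_0^2(1-p_0)+p_1^2(1-p_1)}{1-p_0^2-p_1^2}=\frac{q^2(1-q)+(3q-2)p_0p_1}{1-q^2+2p_0p_1}.
\]
The last expression equals $\frac12$ if $q=1$. For $q<1$ it is monotone in $p_0p_1\in[0,q^2/4]$. Its two endpoint values increase with $q$, and at $q=\frac34$ they are $\frac9{28}$ and $\frac{45}{184}$. Hence $m>\frac29$, and
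\[
4\Big(m-\frac18\Big)^2\ge\frac{49}{64}m^2>\frac34m^2>\frac32V_{01}.
\]
The right side of \eqref{pairs} is therefore strictly positive in this case.

\medskip\noindent\textbf{Step 3: The upper bound.}

Let $e_r$ be the elementary symmetric polynomials in the $p_j$, so that $e_1=1$. Newton's identities give
\[
A_2=2e_2,\qquad A_3=3e_2-3e_3,\qquad A_4=4e_2-2e_2^2-4e_3+4e_4.
\]
In particular $e_3/e_2=(1-2m)/3$. Newton's inequality $e_2e_4\le\frac34e_3^2$ now yields
\begin{equation}\label{newton}
Q=\frac{27}4-9e_2+\frac{9e_3}{2e_2}+\frac{18e_4}{e_2}-\frac{45e_3^2}{4e_2^2}\le\frac92(1-A_2)+(2-m)^2.
\end{equation}
Next,
\[
\sum_{i<j}V_{ij}r_{ij}=\frac1{A_2}\sum_{i<j}p_ip_j(p_i-p_j)^2=1-A_2-m.
\]
Using $r_{ij}^2\ge4r_{ij}-4$ in \eqref{QTid}, we get $T-1\ge4(1-A_2-m)-4V$. Substituting $9V=Q-4+m-4m^2$ and applying \eqref{newton} gives
\[
\frac94(1+T)-Q\ge9(1-A_2)+\frac{17}2-10m+4m^2-2Q\ge\frac12(1-2m)^2.
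\]
On $[1,2]$ we have $(1+T)/2\le T^{2/3}$, with equality only at $T=1$. Hence $Q\le\frac92T^{2/3}$. Equality requires $T=1$ and $m=\frac12$, that is, $M=1$ and $p_0=p_1=\frac12$. In that case $Q=\frac92$, which completes the proof.
\end{proof}

\end{document}
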